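# FINITE-MEMORY STEP-SIZE REGULATION IN THE SUBGRADIENT METHOD: SHARP WINDOW LENGTHS AND THE CRITICAL DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Adaptive subgradient methods hold the step-size constant until some convex combination of past subgradients has norm at most $\varepsilon$. This paper determines how far back that combination must reach when the method moves along the current subgradient. The objective is convex and $L$-Lipschitz, with bounded level sets.

As $\varepsilon/L\to0$, the shortest sliding window that is certain to pass the test has length of order $L/\varepsilon$ in the plane and of order $(L/\varepsilon)^2$ in every dimension $n\ge3$. The lower bound in three variables comes from a maximum of seven affine functions, chosen for the given window and step-size, on which the method cycles forever. The planar upper bound comes from a geometric theorem: every planar trajectory with constant step-size $r$ eventually stays in a strip of width $12rL$.

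## CONTENTS

1. Overview of results on step-size tests with averaging of subgradients
2. A subgradient method with finite-memory step-size regulation
3. Trajectories and windows in the plane
4. Cycles in three and more dimensions
5. A posteriori estimates of accuracy from a finite window

## 1. OVERVIEW OF RESULTS ON STEP-SIZE TESTS WITH AVERAGING OF SUBGRADIENTS

With a constant step-size $r>0$, the subgradient method of N.Z. Shor [11],

$$x^{s+1}=x^s-rg^s,\qquad g^s\in\partial f(x^s),\qquad s=0,1,\dots,\tag{1.1}$$

reaches a neighborhood of the minimum and may oscillate there indefinitely. A rule is therefore needed for deciding when to reduce $r$.

Nurminskij and Zhelikovskij [9] reduce it when the convex hull of all subgradients collected since the last reduction comes close to zero. N.D. Chepurnoj [3] showed that their arithmetic mean can replace the hull. To detect the right instant more precisely, his modified Algorithm 1 also tests arbitrary convex combinations of a bounded number of the latest subgradients. The cumulative mean is kept alongside them, and it guarantees that the test is eventually passed.

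We ask how far this result can be taken. Can the cumulative mean be discarded, and how long must the window then be?

Earlier work does not settle this. Bolte, Pauwels and Ríos-Zertuche [2] proved qualitative theorems on the cancellation of subgradients for vanishing steps. Lower bounds of order $\varepsilon^{-2}$ for finding a small combination of subgradients follow from constructions of Nemirovski–Yudin type [8]; see Kornowski and Shamir [6]. In those constructions the dimension grows with $1/\varepsilon$.

In fixed dimension one might expect better behavior. Beretta, Cesari, Colomboni and Paudice [1] showed, for instance, that the logarithmic loss in the last iterate of (1.1) disappears in every fixed dimension. For the window test we find the opposite: three variables already produce the worst order possible in any dimension.

Let $E^n$ be Euclidean space with scalar product $(\cdot,\cdot)$. We consider the problem

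$$\min_{x\in E^n}f(x)\tag{$*$}$$

for $f$ in the class $F_n(L)$ of convex $L$-Lipschitz functions with bounded level sets. Write $X^*$ for the solution set, $f^*$ for the minimum, $f^s=f(x^s)$ and $t^+=\max\{t,0\}$. A *trajectory* is any infinite sequence (1.1) together with its subgradients. For a window of length $K$ put

$$e_K^s=\frac1K\sum_{i=s}^{s+K-1}g^i=\frac{x^s-x^{s+K}}{rK},\qquad 
\mu_K^s=\operatorname{dist}\bigl(0,\operatorname{conv}\{g^s,\dots,g^{s+K-1}\}\bigr).$$

Define

$$H_n(K)=\sup\ \inf_{s\ge0}\frac{\mu_K^s}{L},\qquad A_n(K)=\sup\ \inf_{s\ge0}\frac{\|e_K^s\|}{L},$$

with suprema over all $f\in F_n(L)$ and all trajectories. The test $\mu_K^s\le\varepsilon$ is eventually passed on every trajectory if $\varepsilon>LH_n(K)$. It is never passed on some trajectory if $\varepsilon<LH_n(K)$. The number $A_n(K)$ has the same meaning for the arithmetic mean.

**THEOREM 1.1** *Let $K\ge2$.*

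*a) In the plane,*
$$\frac1{16K}\le H_2(K)\le A_2(K)\le\frac{13}K .$$

*b) For every $n\ge3$,*
$$\frac1{19\sqrt K}\le H_n(K)\le A_n(K)\le\frac1{\sqrt K}.$$

*c) For every $n$ one has $K\,H_n(K)^2\ge1-7n^{-1/3}$. If $n\ge K$, then $H_n(K)=1/\sqrt K$.*

Thus, for $n\ge2$, optimizing the weights in the window gains only a constant factor over equal weights in the worst case. By c), the upper constant in b) is approached in a dimension that does not depend on $K$.

The upper bound in b) is proved in Section 2, part a) in Section 3, and the rest in Section 4. Section 4 also treats weights with fading memory and perturbations of the cycle. The methods with an averaged *direction* and their stochastic analogs (Algorithms 2 and 3 of [3]) are not studied here.

Several ingredients have precedents. Section 2 compares the iterate with earlier iterates, as in Shamir and Zhang [10]. Slow drift produced by nearly opposite subgradients appears in [1], as do arguments based on the last visit to a level. Cycles serve as counterexamples for other methods in [5, 7], and [7] closes a cycle by one long step, as our planar example does. Confinement bounds for (1.1) such as those of [4] depend on the level sets of $f$, whereas the width of our strip depends only on $rL$.

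Two reductions will be used throughout.

*Scaling.* Suppose $f\in F_n(\Lambda)$ has a trajectory $x^s$ with step-size $1$, and let $\theta=L/\Lambda$. Then $r\theta^2f(x/(r\theta))$ belongs to $F_n(L)$ and has the trajectory $r\theta x^s$, with step-size $r$ and subgradients $\theta g^s$. The transformation is reversible, so $H_n$ and $A_n$ do not depend on $r$ or $L$.

*Extension.* Suppose a convex $L$-Lipschitz function has a bounded trajectory. We may add dummy variables and pass to $\max\{f(x),L\|x\|-C\}$. For large $C$ nothing changes near the trajectory, and the level sets become bounded. Hence such an example is valid in all higher dimensions.

## 2. A SUBGRADIENT METHOD WITH FINITE-MEMORY STEP-SIZE REGULATION

For every $y$, the subgradient inequality gives

$$\|x^{s+1}-y\|^2\le\|x^s-y\|^2-2r\bigl(f^s-f(y)\bigr)+r^2L^2.\tag{2.1}$$

The distance to $X^*$ therefore decreases at every step taken from outside the bounded set $\{f\le f^*+rL^2\}$. Steps have length at most $rL$, so all trajectories are bounded.

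**THEOREM 2.1** *Let $f\in F_n(L)$ and $K,T\ge1$. For any trajectory, with $\Delta=\max_{i<K}f^i-f^*$,*

$$\frac1T\sum_{s=0}^{T-1}\|e_K^s\|^2\le\frac{L^2}K+\frac{\Delta}{rT}.\tag{2.2}$$

*In particular $A_n(K)\le1/\sqrt K$.*

**PROOF** Apply (2.1) with $y=x^s$ at the instants $s,\dots,s+K-1$ and add:

$$r^2K^2\|e_K^s\|^2\le Kr^2L^2+2r\sum_{k=0}^{K-1}(f^s-f^{s+k}).$$

For $0\le k<K$,

$$\sum_{s=0}^{T-1}(f^s-f^{s+k})=\sum_{i=0}^{k-1}(f^i-f^{T+i})\le k\Delta .$$

Summing over $s$ and using $\sum_{k<K}k\le K^2/2$ yields (2.2). ∎

The bound carries over to the weighted average, which requires storing only one vector.

**COROLLARY 2.1** *Let $f\in F_n(L)$ and $0<\beta<1$. Along a trajectory put $\bar g^0=g^0$ and $\bar g^s=(1-\beta)\bar g^{s-1}+\beta g^s$. Then $\liminf_s\|\bar g^s\|\le L\sqrt\beta$.*

**PROOF** Set $g^i=g^0$ for $i<0$, and let $\pi_K=\beta^2K(1-\beta)^{K-1}$. Then $\sum_K\pi_K=1$ and $\sum_K\pi_K/K=\beta$. Comparing coefficients gives

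$$\bar g^s=\sum_{K\ge1}\pi_K\,e_K^{s-K+1},$$

and the series converges uniformly in $s$. Consider the seminorm $\limsup_T(T^{-1}\sum_{s<T}\|a^s\|^2)^{1/2}$ on bounded sequences $\{a^s\}$. By (2.2) and the triangle inequality, its value on $\{\bar g^s\}$ is at most $L\sum_K\pi_K/\sqrt K\le L\sqrt\beta$. ∎

**Description of Algorithm W**

The data are a point $x^0$, positive numbers $r_k\to0$ and $\varepsilon_k\to0$, and window lengths $K_k$. Initially $s=j=k=0$.

*Step 1.* Choose $g^s\in\partial f(x^s)$ and compute $x^{s+1}=x^s-r_kg^s$.

*Step 2.* If $s-j+1\ge K_k$ and the convex hull of the last $K_k$ subgradients contains a vector of norm at most $\varepsilon_k$, put $j=s+1$ and increase $k$ by one.

*Step 3.* Increase $s$ by one and return to Step 1.

**THEOREM 2.2** *Let $f\in F_n(L)$ and $\varepsilon_k>LH_n(K_k)$ for all $k$. Then Algorithm W gives $\operatorname{dist}(x^s,X^*)\to0$. If Step 2 tests only the arithmetic mean, the same holds with $A_n$ in place of $H_n$.*

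**PROOF** An infinite stage would be a trajectory contradicting the definition of $H_n$, or of $A_n$. Hence $k\to\infty$, and the step-size $\rho_s$ used at instant $s$ tends to zero.

Suppose $\sum\rho_s<\infty$. Then $x^s$ converges to a point $\bar x$, and for every $y$

$$f(y)\ge f(\bar x)+(g^i,y-\bar x)-2L\|x^i-\bar x\|.$$

Average this inequality with the weights that ended stage $k$, and let $k\to\infty$. The result is $f(y)\ge f(\bar x)$.

If $\sum\rho_s=\infty$, the argument is classical [11]. Fix $\eta>0$ and let $S=\{f\le f^*+\eta\}$. For large $s$, by (2.1), a step from outside $S$ lowers $\operatorname{dist}(x^s,X^*)^2$ by at least $\rho_s\eta$. So $S$ is visited infinitely often, and

$$\limsup_s\operatorname{dist}(x^s,X^*)\le\max_{x\in S}\operatorname{dist}(x,X^*).$$

By compactness, the right side tends to zero with $\eta$. ∎

**REMARK** On the line, $H_1(K)=0$ for $K\ge2$. Either two successive subgradients have a nonpositive product, or the trajectory is monotone and bounded, in which case $g^s\to0$.

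## 3. TRAJECTORIES AND WINDOWS IN THE PLANE

We use Blaschke's theorem [12]: a planar convex body of minimal width $w$ contains a disc of radius $w/3$.

**THEOREM 3.1** *For every trajectory of a function $f\in F_2(L)$ there is a strip of width $12rL$ that contains $x^s$ for all sufficiently large $s$.*

**PROOF** Take $r=L=1$. Let $c$ minimize the function $x\mapsto\max_{\|b\|\le2/3}f(x+b)$, let $a$ be its minimal value, and put $C=\{f<a\}$. This set is open, convex and bounded, and it contains no closed disc of radius $2/3$. If $C$ is nonempty, its closure $\bar C=\{f\le a\}$ contains $c$. By Blaschke's theorem, $\bar C$ then lies in a strip of width $2$.

Let $x^s\notin C$ and write $w=-g^s$ for the step. The subgradient inequality gives

$$(w,p-x^s)\ge0\quad\text{whenever } f(p)\le a.\tag{3.1}$$

Applied to the whole disc of radius $2/3$ about $c$, this gives $(w,c-x^s)\ge\frac23\|w\|$. Since $\|w\|\le1$,

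$$\|x^{s+1}-c\|^2\le\|x^s-c\|^2-\tfrac13\|w\|.\tag{3.2}$$

If the trajectory never visits $C$, then (3.2) shows that it has finite length. It converges, and the theorem holds.

Otherwise it suffices to show that every iterate after the first visit is within distance $5$ of $\bar C$. Let $x^t\notin C$ be such an iterate, and let $\tau<t$ be the last preceding visit. Put $p=x^\tau$ and $l=\|p-c\|$. By (3.2), the distance $\|x^s-c\|$ is nonincreasing for $\tau<s\le t$ and is at most $l+1$. This settles the case $l\le4$.

Let $l>4$. Choose orthonormal coordinates with $p=(0,0)$ and $c=(-l,0)$, and write $x^s=(u_s,y_s)$. Then $u_s\le1$ for $\tau<s\le t$. Put

$$P_s=|y_s|+u_s^+ .$$

Clearly $P_{\tau+1}\le3$. We claim that, for $\tau<s<t$,

$$P_s\le3\ \text{ and }\ u_s\ge-l\quad\Longrightarrow\quad P_{s+1}\le3.\tag{3.3}$$

Write $(u,y)=x^s$ and $w=(w_1,w_2)$. By symmetry assume $y\ge0$. If $y\le1$, then $|y_{s+1}|\le2$ and $u_{s+1}\le1$, so the claim holds.

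Let $1<y\le3$. Then $y+w_2>0$, and

$$P_{s+1}-P_s=w_2+(u+w_1)^+-u^+ .$$

Inequality (3.1), applied to the points of the segment $[c,p]$, reads

$$w_2y\le-w_1\theta\qquad\text{for all }\theta\in[u,u+l].$$

The following three cases are exhaustive.

1. If $u\le0$ and $u+w_1\le0$, take $\theta=0$. Then $w_2\le0$.
2. If $w_1>0$ and $u+w_1>0$, then $u>-1$. Take $\theta=u+l>3\ge y$. Then $w_2\le-w_1$.
3. If $w_1\le0$ and $u>0$, take $\theta=u\le1$. Then $w_2\le|w_1|u\le\min\{|w_1|,u\}=u-(u+w_1)^+$.

In each case $P_{s+1}\le P_s$, which proves (3.3).

If $u_s\ge-l$ for all $\tau<s\le t$, then $P_t\le3$ and $x^t$ is within distance $3$ of $[c,p]\subset\bar C$. Otherwise let $\sigma$ be the first index in this range with $u_\sigma<-l$. Then $u_\sigma\ge-l-1$, and $|y_\sigma|\le3$ by (3.3). Hence $\|x^t-c\|\le\|x^\sigma-c\|\le\sqrt{10}$. ∎

A bounded trajectory in a strip must slow down or turn back. A sliding window detects either event.

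**THEOREM 3.2** *On every trajectory of $f\in F_2(L)$, and for every $K$, one has $\|e_K^s\|\le13L/K$ for infinitely many $s$.*

**PROOF** Take $r=L=1$. For large $s$, the component of $x^s-x^{s+K}$ across the strip is at most $12$ in absolute value. Let $b_s$ be its component along the strip, so that $|b_{s+1}-b_s|\le2$.

If $|b_s|>1$ for all large $s$, the sign of $b_s$ is eventually constant. The sequence $x^{s+jK}$, $j=0,1,\dots$, is then unbounded, which is impossible. Thus $K\|e_K^s\|\le\sqrt{145}<13$ infinitely often. ∎

No choice of weights improves this order.

**THEOREM 3.3** *For every $K\ge2$ there is a maximum of four affine functions in $F_2(1)$ with a periodic trajectory on which $\mu_K^s\ge1/(16K)$ for all $s$. The function is differentiable at every iterate.*

**PROOF** Let $r=1$, $h=1/(12K)$, and

$$p_1=h(1,6),\qquad p_2=h(-2,4),\qquad p_3=h(1,2),\qquad p_4=(0,-1).$$

From $x^0=0$ make $K$ steps $-p_1$, then $K$ steps $-p_2$, then $K$ steps $-p_3$, and one step $-p_4$. The path closes because $K(p_1+p_2+p_3)+p_4=0$.

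The products $(p_j-p_{j+1},p_i)$, $i=1,2,3$, are all positive:

- for $j=1$ they are $15h^2,\ 2h^2,\ 7h^2$;
- for $j=2$ they are $9h^2,\ 14h^2,\ h^2$;
- for $j=3$ they are $13h^2+6h,\ 6h^2+4h,\ 5h^2+2h$.

Let $\ell_j$ be affine with gradient $p_j$. Each difference $\ell_j-\ell_{j+1}$ then decreases strictly along $x^0,\dots,x^{3K}$. Choose the constant terms successively so that it is positive at $x^{jK-1}$ and negative at $x^{jK}$.

At a point where the step $-p_j$ is prescribed, we have $\ell_1<\dots<\ell_j>\dots>\ell_4$. So the path is a trajectory of $f=\max_j\ell_j$. All $\|p_j\|\le1$, and zero is interior to their convex hull, so $f\in F_2(1)$.

In a window without $p_4$, every vector has second coordinate at least $2h$. A window with $p_4$ contains only $p_3,p_4,p_1$. Each of these has scalar product at least $h$ with $q=(1+6h,-h)$, and $\|q\|\le1+7h<4/3$. Therefore $\mu_K^s\ge3h/4=1/(16K)$. ∎

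Theorem 1.1 a) is proved.

## 4. CYCLES IN THREE AND MORE DIMENSIONS

In three variables a trajectory can go around a large loop without ever turning back. In the next example the third coordinate acts as a relay. While it is at rest, the first two coordinates descend one convex function. While it oscillates, they descend another. The loop is a parallelogram with sides of order $\sqrt K$.

**THEOREM 4.1** *For every $K\ge2$ and $r,L>0$ there is a maximum of seven affine functions in $F_3(L)$ with a trajectory of period $4K$ such that*

$$\mu_K^s>\frac{L}{19\sqrt K}\qquad\text{for all } s.\tag{4.1}$$

*At every iterate the function is differentiable and $0<f^s-f^*\le rL^2$.*

**PROOF** We construct the example with step-size $1$ and then scale it. Let $v=(12K)^{-1/2}$ and

$$\varphi(\xi,\eta)=v\xi-\frac{v^2}2+\Bigl(v\eta-\frac{v^2}2\Bigr)^+,\qquad
\psi(\xi,\eta)=\varphi\bigl((2K-1)v-\xi,\ (K-1)v-\eta\bigr),$$

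$$f(\xi,\eta,\zeta)=\max\Bigl\{\varphi,\ \ \psi+|\zeta|-\frac14,\ \ \frac\zeta2\Bigr\}.\tag{4.2}$$

The seven gradients are

$$(v,v,0),\quad(v,0,0),\quad(-v,-v,\pm1),\quad(-v,0,\pm1),\quad(0,0,\tfrac12).$$

Zero is interior to their convex hull. Hence $f\in F_3(\Lambda)$ with $\Lambda^2=1+2v^2\le13/12$.

Consider the points $(\xi,\eta)=(iv,jv)$ with integers $0\le i\le2K-1$ and $0\le j\le K-1$. At these points

$$-\frac{v^2}2\le\varphi,\psi\le\frac14-3v^2,\qquad\text{so}\qquad|\varphi-\psi|<\frac14.\tag{4.3}$$

Moreover, $\varphi>0$ if $i\ge1$, and $\psi>0$ if $i\le2K-2$. We claim that the following table describes one period.

| Phase | Range of $t$ | $(i,j)$ | $\zeta$ | Gradient |
|---|---|---|---|---|
| I | $0,\dots,K-2$ | $(2K-1-t,\ K-1-t)$ | $0$ | $(v,v,0)$ |
| II | $0,\dots,K-1$ | $(K-t,\ 0)$ | $0$ | $(v,0,0)$ |
| switch | | $(0,0)$ | $0$ | $(0,0,\frac12)$ |
| III | $0,\dots,K-2$ | $(t,t)$ | $(-1)^{t+1}/2$ | $(-v,-v,2\zeta)$ |
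| IV | $0,\dots,K-1$ | $(K-1+t,\ K-1)$ | $(-1)^{K+t}/2$ | $(-v,0,2\zeta)$ |
| switch | | $(2K-1,\ K-1)$ | $1/2$ | $(0,0,\frac12)$ |

Subtracting each listed gradient gives the next point, and the last point leads back to the first. It remains to identify the largest term of (4.2), using (4.3).

- In phases I and II, $\varphi>0=\zeta/2$ and $\varphi>\psi-\frac14$.
- At the first switch, $\varphi=-v^2/2$ and $\psi-\frac14<0$, while $\zeta/2=0$.
- In phases III and IV, $\psi+\frac14>\frac14\ge\zeta/2$ and $\psi+\frac14>\varphi$.
- At the second switch, $\psi+\frac14=\frac14-v^2/2$ and $\varphi<\frac14$, while $\zeta/2=\frac14$.

The kinks of $\varphi$ and $\psi$ lie at $j=\frac12$ and $j=K-\frac32$. So exactly one affine piece is active at each point, and its gradient is the one listed.

Each of the phases I–IV has at least $K-1$ steps. A window of length $K$ therefore cannot contain a phase together with the steps on both sides of it. Every window thus lies in one of four arcs, to which we assign the following vectors $q$.

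| Arc | I, II | II, switch, III | III, IV | IV, switch, I |
|---|---|---|---|---|
| $q$ | $(1,0,0)$ | $(1,-4,2v)$ | $(-1,0,0)$ | $(-3,4,2v)$ |

Direct multiplication gives

$$(q,g)\ge v\ \text{ for the gradients of the arc},\qquad(q,g)\ge-3v\ \text{ for all seven gradients}.\tag{4.4}$$

Since $\|q\|^2\le25+4v^2\le151/6$,

$$\frac{\mu_K^s}{\Lambda}\ge\frac{v}{\Lambda\|q\|}\ge\Bigl(\frac{13\cdot151}{6}K\Bigr)^{-1/2}>\frac1{19\sqrt K}.\tag{4.5}$$

No iterate is optimal, because its gradient is nonzero. On the cycle $f\le\frac12$. Everywhere $\varphi+\psi\ge(2K-2)v^2\ge0$, so $f\ge\frac12(\varphi+\psi-\frac14)\ge-\frac18$. After scaling, $f^s-f^*\le rL^2$. ∎

Theorem 1.1 b) follows by extension to $E^n$ and Theorem 2.1.

**COROLLARY 4.1** *Let $K_0\ge2$. Suppose that $n=2$ and $\varepsilon_0<L/(16K_0)$, or that $n\ge3$ and $\varepsilon_0\le L/(19\sqrt{K_0})$. For every $r_0>0$ there are $f\in F_n(L)$ and $x^0$ such that Algorithm W never changes its step-size and has no limit point in $X^*$, however the subgradients are chosen.*

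**PROOF** Start on the scaled cycle of Theorem 3.3 or 4.1. At each of its points the subgradient is unique and nonzero. ∎

**REMARK** The algorithms of [3] restart when $f(x^{s+1})>f(x^0)+\delta$. This never happens if $x^0$ is a highest point of the cycle. Since [3] places no bound on $L$, its Theorem 2.1 fails for $n\ge2$ and every choice of parameters once the cumulative mean is removed from the test.

Gradual forgetting meets the same obstacle.

**COROLLARY 4.2** *For every $M\ge1$ and $r,L>0$ there is a trajectory of a function in $F_3(L)$ with the following property. For every $s$ and all weights $\lambda_i\ge0$ satisfying $\sum_{i=0}^s\lambda_i=1$ and $\sum_{i=0}^s\lambda_i(s-i+1)\le M$,*

$$\Bigl\|\sum_{i=0}^s\lambda_ig^i\Bigr\|\ge\frac{L}{100\sqrt M}.$$

**PROOF** Use Theorem 4.1 with $K=\lfloor12M\rfloor$. The total weight outside the last $K$ terms is at most $M/(K+1)\le1/12$. Before scaling, (4.4) shows that the combination has scalar product at least $\frac{11}{12}v-\frac3{12}v=\frac23v$ with the appropriate $q$. By (4.5), its norm after scaling is at least $\frac23L/(19\sqrt{12M})>L/(100\sqrt M)$. ∎

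The weights here may depend on the entire history. The weighted average of Corollary 2.1 satisfies the condition with $M=1/\beta$, so the order $L\sqrt\beta$ is sharp for $n\ge3$.

**Stability of the Cycle**

The failure does not depend on an exact starting point or on exact arithmetic.

**THEOREM 4.2** *For every $K\ge2$ and $r,L>0$ there are $f\in F_3(L)$, a nonempty open set $U$ and $\delta>0$ with the following property. Inequality (4.1) holds for every sequence $x^{s+1}=x^s-r'g^s$ with $x^0\in U$, $|r'-r|\le\delta$ and $\operatorname{dist}(g^s,\partial f(x^s))\le\delta$.*

**PROOF** Work before scaling. Let $\ell_1,\dots,\ell_7$ be the affine pieces of (4.2). By the table, the points of the cycle where $\ell_j$ is active lie on a line $\Gamma_j$. For phases I and II take the lines with directions $(1,1,0)$ and $(1,0,0)$. For $0<\kappa<1$ put

$$f_\kappa(x)=\max_j\Bigl\{\ell_j(x)+\kappa\Bigl(\sqrt{1+\operatorname{dist}(x,\Gamma_j)^2}-1\Bigr)\Bigr\}.$$

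This function belongs to $F_3(\Lambda+\kappa)$. For small $\kappa$ the active indices and the gradients on the cycle are unchanged, and the strict bound in (4.5) survives with $\Lambda+\kappa$ in place of $\Lambda$.

The map $x\mapsto x-\nabla f_\kappa(x)$ is smooth near the cycle. At a point of the cycle with active index $j$, its derivative is $I-\kappa Q_j$, where $Q_j$ is the orthogonal projection onto the plane perpendicular to $\Gamma_j$. This matrix fixes the vectors parallel to $\Gamma_j$ and strictly shortens all others. No nonzero vector is parallel to both lines chosen above. The derivative of the $4K$-step return map therefore has norm less than one.

Hence the return map sends every sufficiently small closed ball about the initial point of the cycle into a smaller concentric ball. By uniform continuity, the ball is still mapped into itself under sufficiently small changes of the step-size and errors in the gradients. Taking the ball and then $\delta$ small keeps all $g^s$ as close as we wish to the gradients of the cycle. The strict inequality (4.1) is preserved. ∎

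**The Constant in Large Dimension**

**PROOF OF THEOREM 1.1 c)** Take $r=1$. For $K\le n$ we use a periodic version of the standard high-dimensional example [8]. Let $f(x)=\max_{i\le K}|x_i|$ on $E^K$, start at $(\frac12,\dots,\frac12)$, and reverse the signs of the coordinates in cyclic order. This is a trajectory, and each window consists of $K$ orthonormal vectors. Thus $\mu_K^s=1/\sqrt K$.

Now let $K>n$. We may assume $n\ge343$, since the claim is trivial otherwise. Put

$$m=\lfloor n^{1/3}\rfloor\ge7,\qquad N=m^2,\qquad M=m(m+1)/2 .$$

Then $4N\le n$ and $K\ge m^3$. We build a relay with $2N$ states in $E^{4N}$.

Let $b_1,\dots,b_N$ be an orthonormal basis of $E^N$, continued by $b_{i+N}=-b_i$. Define

$$u_j=b_{j+1}+\dots+b_{j+m},\qquad Y_0=0,\qquad Y_{j+1}=Y_j-u_j .$$

Both sequences have period $2N$, and $\|u_j\|^2=m$. For $0\le i<2N$,

$$(u_j,u_{j-i})=(m-i)^+-(m-|i-N|)^++(m-2N+i)^+ .$$

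The partial sums in $i$ rise to $M$, fall to $M-m^2$, and return to zero. Consequently

$$(u_j,Y_k-Y_{j+1})\le M,\qquad(u_j,Y_k-Y_j)\le M-m\qquad\text{for all }j,k.\tag{4.6}$$

Let $T$ be the least even integer with $T\ge K/(N-m)$. Put $v=(2TM)^{-1/2}$ and $\gamma=(4M)^{-1/2}$. For $(y,w,z)\in E^N\times E^N\times E^{2N}$, with indices modulo $2N$, define

$$D_j=v(u_j,\ y-TvY_{j+1})-\frac{mv^2}2+|z_j|-\frac12,$$

$$S_j=\gamma(u_j,\ w-\gamma Y_j)+\frac{z_j-z_{j+1}}2-\frac14,\qquad f=\max_j\max\{D_j,S_j\}.$$

The Lipschitz constant $\Lambda$ of $f$ satisfies $\Lambda^2\le1+mv^2$. Let $d_j$ be the coordinate vectors of $E^{2N}$. Block $j$ consists of the points

$$\bigl(TvY_j-tvu_j,\ \ \gamma Y_j,\ \ (-1)^td_j/2\bigr),\qquad t=0,\dots,T.$$

At these points $y/(Tv)$ lies on the segment $[Y_j,Y_{j+1}]$. By (4.6), $D_i<0$ for $i\ne j$ and $S_i<0$ for $i\ne j,j-1$. The remaining terms are

$$D_j=(T-t-\tfrac12)mv^2,\qquad S_j=\frac{(-1)^t-1}4,\qquad S_{j-1}=-m\gamma^2-\frac{(-1)^t+1}4 .$$

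For $t<T$ only $D_j$ is active. Its gradient $(vu_j,0,(-1)^td_j)$ leads to the next point of the block. For $t=T$ only $S_j$ is active. Its gradient $(0,\gamma u_j,(d_j-d_{j+1})/2)$ leads to the first point of block $j+1$. We have a periodic trajectory, and extension makes the level sets bounded.

Since $K\le(N-m)T$, each window lies within blocks $j,\dots,j+N-m$ for some $j$. Put $a=b_{j+1}+\dots+b_{j+N}$ and $q=(a,\,va/\gamma,\,0)$. Then $(q,g)=mv$ for every gradient in the window, and $\|q\|^2=N(1+2/T)$. Using $mv^2=1/(T(m+1))$, we obtain

$$\frac{(\mu_K^s)^2}{\Lambda^2}\ge\frac{m}{(m+1)N(T+2)(1+mv^2)}\ge\frac{m}{(m+1)N(T+3)}.$$

From $T<K/(N-m)+2$ and $K\ge m^3$,

$$N(T+3)\le\frac{Km}{m-1}+5m^2\le K\,\frac{m+5}{m-1}.$$

Therefore

$$K\,H_n(K)^2\ge\frac m{m+1}\cdot\frac{m-1}{m+5}\ge1-\frac7{m+1}\ge1-7n^{-1/3}.\qquad∎$$

## 5. A POSTERIORI ESTIMATES OF ACCURACY FROM A FINITE WINDOW

In Section 5 of [3], the error of the record point is estimated by the norm of an averaged subgradient times a distance to the solution, plus a remainder. One might hope to get more from a short window by also using its points and function values. The usual cutting-plane argument shows that the leading term cannot be reduced.

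Fix a window $s\le i<s+K$, and let $\bar x$ be a point of it with the least value of $f$. Suppose a minimizer is known to lie within distance $R>0$ of $\bar x$. Call $\tilde f\in F_n(L)$ *compatible* if it has a minimizer within that distance and satisfies $\tilde f(x^i)=f^i$ and $g^i\in\partial\tilde f(x^i)$ throughout the window. The best error bound that these data justify is

$$B_K^s=\sup\{\tilde f(\bar x)-\min\tilde f:\ \tilde f\text{ compatible}\}.$$

**THEOREM 5.1** *For every such window of a trajectory of $f\in F_n(L)$,*

$$R\mu_K^s\le B_K^s\le R\mu_K^s+KrL^2 .$$

**PROOF** Let $e=\sum\lambda_ig^i$ be the shortest vector in the convex hull of the window, and put $\mu=\|e\|$. For a compatible $\tilde f$ with minimizer $\hat x$ within distance $R$ of $\bar x$,

$$\tilde f(\bar x)-\tilde f(\hat x)\le\sum\lambda_i(g^i,x^i-\hat x)\le\mu R+L\max_i\|x^i-\bar x\|\le\mu R+KrL^2 .$$

For the lower bound assume $\mu>0$. Then $(e,g^i)\ge\mu^2$ throughout the window. Put

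$$\hat x=\bar x-Re/\mu,\qquad \ell(x)=\max_i\{f^i+(g^i,x-x^i)\}.$$

We have $\ell(x^i)=f^i$ and $\ell(\hat x)\le f(\bar x)-\mu R$. Define

$$\tilde f(x)=\max\{\ell(x),\ f(\bar x)-\mu R+\theta\|x-\hat x\|\},$$

where $0<\theta\le L$ is so small that the second term is below $f(\bar x)$ at every $x^i$. This function is compatible, and it attains its minimum $f(\bar x)-\mu R$ at $\hat x$. ∎

**COROLLARY 5.1** *Fix $K\ge2$ and $L,R>0$. For every sufficiently small $r$ there is a trajectory of a function in $F_3(L)$ that stays within distance $R$ of a minimizer and satisfies, for all $s$,*

$$f^s-f^*\le rL^2,\qquad B_K^s\ge\frac{LR}{19\sqrt K}.$$

*In contrast, every trajectory of a function in $F_2(L)$ that stays within distance $R$ of a minimizer satisfies $B_K^s\le13LR/K+KrL^2$ for infinitely many $s$.*

**PROOF** In Theorem 4.1 the distances from the cycle to a minimizer are proportional to $r$, so they are at most $R$ for small $r$. Now combine Theorem 5.1 with Theorems 4.1 and 3.2. ∎

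In three variables, then, the true error on these trajectories tends to zero with the step-size, while the accuracy that any $K$ successive iterations can certify remains at least $LR/(19\sqrt K)$.
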